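# PROJECTOR SPLITTING FOR DYNAMICAL LOW-RANK APPROXIMATION: ERROR BOUNDS FROM CONDITIONS ON THE EXACT SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieri, Lubich, and Walach bounded the error of the projector-splitting integrator by $C(\delta+\varepsilon+h)$, independently of small singular values, for vector fields that are tangent to the low-rank manifold up to $\varepsilon$. Here $\delta$ is the initial error and $h$ the stepsize. For Lipschitz vector fields and exactly solved substeps, we replace the tangency assumption by two inequalities for the exact solution $A(t)$ alone. The resulting bound contains the earlier one, and both its $\varepsilon$-term and its $h$-term can vanish. If $\dot A=G_1A=AG_2$ with bounded $G_1(t),G_2(t)$, then the Lie–Trotter and Strang schemes, started from a best approximation, stay within a constant factor of the best rank-$r$ error for every rank and every stepsize. If $A$ is positive semidefinite and $-gA\preceq\dot A\preceq gA$, the same holds up to $O(h^2)$. For nonautonomous equations, these two results require the time argument to run backward in the backward substep. We verify the conditions for Lindblad and Riccati equations with bounded coefficients and compatible full-rank initial values, and for a dense set of initial values of a discrete nonlinear Schrödinger equation. The general bound extends to tensor trains.

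**Key words.** low-rank approximation, splitting integrator, quasi-optimality, matrix differential equations, tensor train

**AMS subject classifications.** 65F55, 65L05, 65L70

## 1. Introduction.

This paper studies the accuracy of fixed-rank time integration for large matrix and tensor differential equations. Given

$$\dot A(t)=F(t,A(t)),\qquad 0\le t\le T, \tag{1.1}$$

dynamical low-rank approximation [9] evolves a matrix $Y$ of rank $r$ by $\dot Y=\mathcal P(Y)F(t,Y)$, where $\mathcal P(Y)$ is the orthogonal projection onto the tangent space of the rank-$r$ manifold. The projector-splitting integrator [12, 13] discretizes this equation without inverting small singular values. Kieri, Lubich, and Walach [7, Theorem 2.1] proved that its Lie–Trotter and Strang versions satisfy

$$\|Y_n-A(t_n)\|\le c_0\delta+c_1\varepsilon+c_2h, \tag{1.2}$$

with constants that do not involve singular values. They assume that $F$ is bounded and Lipschitz continuous and that

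$$\|F(t,Y)-\mathcal P(Y)F(t,Y)\|\le\varepsilon \tag{1.3}$$

for all $Y$ of rank $r$, or for all such $Y$ near the trajectory.

The bound (1.2) does not compare the error with the best approximation error

$$\tau_r(A)=\min\{\|A-Y\|:\operatorname{rank}Y\le r\}.$$

There are two obstacles. First, $\varepsilon$ need not be small when $\tau_r(A(t))$ is. Second, $c_2h$ does not decrease as $r$ grows, although the splitting error is observed to be small at large ranks; see, e.g., [14].

Later work has replaced $h$ by $h^p$ for other integrators, still under assumptions of the type (1.3) [2, 6, 8, 16]. For the Strang projector-splitting scheme itself, Zhang [15] showed that $h$ cannot be replaced by $h^2$ under the standard assumptions. Randomized methods [10] and rank-adaptive step-truncation methods [3] avoid (1.3), but retain a term $h^p$. For the time-continuous approximation there are bounds by the best approximation error [5, 9]. Their constants deteriorate with the $r$th singular value or with the gap below it.

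Our aim is to remove both obstacles for the projector-splitting integrator, under conditions that involve only the exact solution. In section 2 we prove

$$\|Y_n-A(t_n)\|\le C(\delta+\varepsilon+\beta h),$$

where $\varepsilon$ and $\beta$ are the constant terms in two inequalities between $A(t)$ and $\dot A(t)$. The assumptions of [7] imply these inequalities. The first inequality is also necessary for the corresponding one-step estimate. If $\dot A=G_1A=AG_2$ with bounded $G_1(t),G_2(t)$, then $\varepsilon=\beta=0$. Starting from a best approximation, we then obtain

$$\|Y_n-A(t_n)\|\le C\,\tau_r(A(t_n))\qquad\text{for all } r \text{ and all } h\le T. \tag{1.4}$$

No gap in the singular values is needed. We know of no earlier bound of this form that allows a general Lipschitz dependence of $F$ on the solution. For positive semidefinite solutions with $-gA\preceq\dot A\preceq gA$ we obtain $C(\tau_r+h^2)$, even for the Lie–Trotter scheme.

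The results have limitations. As in [7], the constants depend on the Lipschitz constant, so stiff problems are not covered. We assume exact solution of the substeps, with the convention for nonautonomous equations stated in section 2.2. The two quasi-optimality conditions force the rank of $A(t)$ to be constant. They are intended for solutions of high or infinite rank with decaying singular values, and they exclude low-rank initial values whose rank then grows.

Section 3 extends the general bound to tensor trains. Section 4 verifies the quasi-optimality conditions on arbitrary finite time intervals, for classes of Lindblad and Riccati equations and for a dense set of initial values of the nonlinear lattice equation used as a test problem in [7].

## 2. Projector splitting for matrix differential equations.

Matrices are complex and of size $m_1\times m_2$. We allow $m_1,m_2=\infty$, in which case $A(t)$ is a Hilbert–Schmidt operator. We write $\|\cdot\|$ for the Frobenius norm, $\langle X,Z\rangle=\operatorname{Re}\operatorname{tr}X^*Z$ for its inner product, and $\|\cdot\|_2$ for the operator norm. The gridpoints are $t_n=nh$, with $0<h\le T$.

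### 2.1. A motivating example.

Closeness of $A(t)$ to a low-rank matrix is known not to guarantee accuracy of dynamical low-rank approximation; see [1, Remark 7.2] and [10]. The following variant shows that closeness of the derivatives does not suffice either.

Let $r=1$, $T=2$, $F(t,Y)=\dot A(t)$, and

$$A(t)=\sigma\,u(t)u(t)^*+\phi(t)\,e_1e_1^*,\qquad \sigma>0.$$

The unit vector $u(t)\in\mathbb R^2$ turns smoothly and strictly monotonically through a right angle from $e_1$ to $e_2$ on $[0,1]$ and is constant afterwards. The smooth function $\phi\ge0$ vanishes on $[0,1]$ and has $\phi(2)=1$. The difference between $A(t)$ and the rank-one matrix $(\sigma+\phi(t))e_1e_1^*$ is zero at $t=0$, and its derivative is $O(\sigma)$.

For given matrices, a Lie–Trotter step projects $Y_n+A(t_{n+1})-A(t_n)$ onto the range of its product with the current row basis [12, 16]. Take $Y_0=A(0)$ and $h=1/k$ with an integer $k\ge2$. The method is exact on $[0,1]$ and then stays at $\sigma e_2e_2^*$. Its error at $t=2$ is $1$, however small $\sigma$ is.

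In particular, the estimate for given matrices in [7, section 2.6.1] needs an additional hypothesis, because its assumptions do not imply (1.3). Theorem 2.1 of [7] is not affected. The example suggests what has to be controlled: the growth of $A$ in directions in which $A$ is currently small.

### 2.2. The integration algorithm.

Let $Y_0=U_0S_0V_0^*$, where $U_0,V_0$ have $r$ orthonormal columns and $S_0$ may be singular. A Lie–Trotter step [12] from $t_0$ to $t_1$ has three substeps.

1. Solve $\dot K=F(t,KV_0^*)V_0$ with $K(t_0)=U_0S_0$, and factorize $K(t_1)=U_1\widehat S_1$.
2. Solve $\dot S=U_1^*F(t,U_1SV_0^*)V_0$ with $S(t_1)=\widehat S_1$ backward to $t_0$.
3. Solve $\dot W=F(t,U_1W^*)^*U_1$ with $W(t_0)=V_0S(t_0)^*$, and factorize $W(t_1)=V_1S_1^*$.

The result is $Y_1=U_1S_1V_1^*$. The factors $U_1,V_1$ have $r$ orthonormal columns, completed arbitrarily in case of rank deficiency. The adjoint step interchanges the roles of rows and columns. A Strang step consists of a Lie–Trotter step and an adjoint step, each of length $h/2$.

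If $F$ is autonomous or independent of $Y$, this is exactly the method analyzed in [7]. For other $F$, the second substep in [7] reverses the sign of the equation and lets $t$ run forward. We treat that variant in section 2.5.1.

### 2.3. Error bounds.

We assume that $F$ is continuous and that

$$\|F(t,Y)-F(t,\widetilde Y)\|\le L\|Y-\widetilde Y\|\quad\text{for all } t,Y,\widetilde Y,\qquad \|Y_0-A(0)\|\le\delta. \tag{2.1}$$

For matrices $U,V$ with $r$ orthonormal columns, put $P=I-UU^*$, $Q=I-VV^*$, and

$$\Pi_{U,V}Z=UU^*ZVV^*,\qquad N_{U,V}Z=PZQ,\qquad \rho_{U,V}(Z)=\|Z-\Pi_{U,V}Z\|.$$

Thus $\rho_{U,V}(Z)$ is the distance from $Z$ to the matrices of the form $USV^*$. We omit the subscripts when no confusion can arise. Since $Z-\Pi Z=PZ+(I-P)ZQ$, and symmetrically,

$$\|NZ\|\le\max(\|PZ\|,\|ZQ\|)\le\rho(Z)\le\big(\|PZ\|^2+\|ZQ\|^2\big)^{1/2}. \tag{2.2}$$

Our assumption on the exact solution is that there are $\varepsilon,\mu,\beta,\nu\ge0$ such that, for all $t\in[0,T]$ and all $U,V$,

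$$\langle NA(t),\dot A(t)\rangle\le\varepsilon\,\rho(A(t))+\mu\,\rho(A(t))^2, \tag{2.3}$$

$$\rho(\dot A(t))\le\beta+\nu\,\rho(A(t)). \tag{2.4}$$

The one-sided condition (2.3) limits the growth of the part of $A$ that neither basis sees. Condition (2.4) asks that bases which represent $A$ well also represent $\dot A$, up to $\beta$. It always holds with $\nu=0$ and $\beta=\max_t\|\dot A(t)\|$.

**Theorem 2.1.** *Assume (2.1), (2.3), and (2.4), and put*

$$\kappa=e^{3(L+\nu)h},\qquad\lambda=\kappa^3(L+\mu).$$

*Then the Lie–Trotter and Strang schemes of section 2.2 satisfy*

$$\|Y_n-A(t_n)\|\le e^{\lambda t_n}\big(\delta+2\kappa t_n\varepsilon+12\kappa\beta h\big)\qquad\text{for } t_n\le T. \tag{2.5}$$

The constant $\nu$ enters only through $\nu h$. It can therefore be taken as large as $1/h$ in order to make $\beta$ small.

### 2.4. Proof of Theorem 2.1.

We compare each substep directly with the exact solution, following $A$ forward, backward, and forward again. The exactness theorem of [12], on which the proof in [7] rests, is not needed.

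Consider one Lie–Trotter step, and put $E=Y_0-A(t_0)$ and $e=\|E\|$. Let

$$Z_1=KV_0^*,\qquad Z_2=U_1SV_0^*,\qquad Z_3=U_1W^*,$$

and define the orthogonal projections

$$\Pi_1Z=ZV_0V_0^*,\qquad\Pi_2=\Pi_{U_1,V_0},\qquad\Pi_3Z=U_1U_1^*Z,\qquad N=N_{U_1,V_0}.$$

Then $\dot Z_j=\Pi_jF(t,Z_j)$, with

$$Z_1(t_0)=Y_0,\quad Z_2(t_1)=Z_1(t_1),\quad Z_3(t_0)=Z_2(t_0),\quad Y_1=Z_3(t_1). \tag{2.6}$$

Moreover,

$$\Pi_1-\Pi_2+\Pi_3=I-N,\qquad NY_0=0. \tag{2.7}$$

**Lemma 2.2.** *Under (2.1) and (2.4), the errors $E_j=Z_j-A$ satisfy*

$$\|E_j(t)-E\|\le(\kappa-1)e+b,\qquad b=3\kappa\beta h,$$

*for $j=1,2,3$ and $t_0\le t\le t_1$.*

*Proof.* Fix $j$ and $t$. There are $U,V$ with

$$Z_j(t)\in\operatorname{ran}\Pi_{U,V}\subset\operatorname{ran}\Pi_j. \tag{2.8}$$

For $j=1$, take $V=V_0$ and let $U$ come from a QR factorization of $K(t)$. The case $j=3$ is symmetric, and for $j=2$ take $U_1,V_0$. By (2.4) and (2.8),

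$$\|(I-\Pi_j)\dot A(t)\|\le\rho_{U,V}(\dot A(t))\le\beta+\nu\|E_j(t)\|.$$

Since $\dot E_j=\Pi_j\big(F(t,Z_j)-F(t,A)\big)-(I-\Pi_j)\dot A$, it follows that

$$\|\dot E_j\|\le(L+\nu)\|E_j\|+\beta.$$

Traverse $E_1$ forward, $E_2$ backward, and $E_3$ forward. By (2.6), this gives a continuous, piecewise $C^1$ path $\mathcal E(s)$, $0\le s\le3h$, with $\mathcal E(0)=E$. The function $f(s)=\|\mathcal E(s)-E\|$ satisfies

$$f(s)\le\int_0^s\big((L+\nu)(f(s')+e)+\beta\big)\,ds'.$$

Grönwall's inequality gives $f(s)\le(\kappa-1)e+3\kappa\beta h$. ◻

**Lemma 2.3.** *Assume (2.1) and (2.3). If $\|E_j(t)-E\|\le\omega$ for all $j$ and $t_0\le t\le t_1$, then*

$$\|Y_1-A(t_1)\|\le\Big(e^2+2h\varepsilon(e+\omega)+2h\mu(e+\omega)^2\Big)^{1/2}+hL(e+3\omega).$$

*Proof.* By (2.6),

$$Y_1-Y_0=\sum_{j=1}^3(-1)^{j-1}\int_{t_0}^{t_1}\Pi_jF(t,Z_j(t))\,dt. \tag{2.9}$$

Insert

$$F(t,Z_j)=\dot A+\big[F(t,A+E)-F(t,A)\big]+\big[F(t,Z_j)-F(t,A+E)\big].$$

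The first bracket is independent of $j$ and has norm at most $Le$. The second has norm at most $L\omega$. Since $I-N$ is an orthogonal projection, (2.7) yields

$$Y_1-A(t_1)=E-N\Delta A+R,\qquad\|R\|\le hL(e+3\omega), \tag{2.10}$$

where $\Delta A=A(t_1)-A(t_0)$.

From $NY_0=0$ we get $NE=-NA(t_0)$. Hence $E-N\Delta A=(I-N)E-NA(t_1)$. The two terms are orthogonal, so

$$\|E-N\Delta A\|^2=e^2-\|NA(t_0)\|^2+\|NA(t_1)\|^2=e^2+2\int_{t_0}^{t_1}\langle NA,\dot A\rangle\,dt. \tag{2.11}$$

Finally, $\rho_{U_1,V_0}(A(t))\le\|E_2(t)\|\le e+\omega$. Applying (2.3) in (2.11) proves the lemma. ◻

*Proof of Theorem 2.1.* Let $z\ge\max(e,b)$ and suppose first that $z>0$. By Lemma 2.2 we may take $\omega=(\kappa-1)z+b$, so that $e+\omega\le\kappa z+b$. Lemma 2.3 and the inequality $\sqrt{z^2+x}\le z+x/(2z)$ give

$$\|Y_1-A(t_1)\|\le z+h\varepsilon\Big(\kappa+\frac bz\Big)+h\mu\Big(\kappa^2z+2\kappa b+\frac{b^2}z\Big)+hL\big((3\kappa-2)z+3b\big).$$

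Using $b\le z$, $\kappa\ge1$, and $3\kappa-2\le\kappa^3$, we obtain

$$\|Y_1-A(t_1)\|\le(1+h\lambda)z+h(2\kappa\varepsilon+3\lambda b). \tag{2.12}$$

If $z=0$, the two lemmas give $Y_1=A(t_1)$, so (2.12) holds in that case too.

Put $z_0=\delta+b$, and let $z_{n+1}$ be the right-hand side of (2.12) with $z=z_n$. By induction, $z_n\ge b$ and $\|Y_n-A(t_n)\|\le z_n$. The recursion can be written as

$$z_{n+1}+3b=(1+h\lambda)(z_n+3b)+2h\kappa\varepsilon.$$

Therefore $z_n+3b\le e^{\lambda t_n}(\delta+4b+2\kappa t_n\varepsilon)$, which proves (2.5) for the Lie–Trotter scheme.

The adjoint step is the Lie–Trotter step for the equation satisfied by $A^*$, and the assumptions are invariant under $A\mapsto A^*$. Thus (2.12) holds for each half of a Strang step, with $h/2$ in place of $h$ and with the same $\kappa,\lambda,b$. The same induction gives (2.5). ◻

### 2.5. Remarks and consequences.

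#### 2.5.1. The tangency assumption as a special case.

Suppose that $\|F\|\le B$ and that (1.3) holds for all $Y$ of rank $r$. For $Y=USV^*$ with invertible $S$ we have $N=I-\mathcal P(Y)$, so

$$\|N\dot A(t)\|\le\varepsilon+L\|A(t)-Y\|.$$

Taking the infimum over $S$ gives $\|N\dot A\|\le\varepsilon+L\rho(A)$. Hence (2.3) holds with $\mu=L$, and (2.4) holds with $\beta=B$, $\nu=0$. This recovers (1.2).

The variant with a forward time argument in the second substep is also covered when $\|F\|\le B$. Formula (2.9), and with it Lemma 2.3, remains valid. Since $\|Z_j(t)-Y_0\|\le3Bh$, we may take $\omega=4Bh$. The final part of the proof, with $\kappa=1$ and $b=4Bh$, then gives under (2.3)

$$\|Y_n-A(t_n)\|\le e^{(L+\mu)t_n}(\delta+2t_n\varepsilon+16Bh).$$

So [7, Theorem 2.1] follows for both variants, although the exponential rate in its explicit constants is smaller than the one obtained here.

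Condition (2.3) can also be checked without reference to $F$. If $\dot A=G_1A+AG_2+R$, then (2.2) shows that it holds with $\mu=\sup_t(\|G_1\|_2+\|G_2\|_2)$ and $\varepsilon=\sup_t\|R\|$. A related hypothesis, that the factors of the solution have bounded relative rates of change, is used for the time-continuous approximation in [9, section 5].

#### 2.5.2. Quasi-optimality.

**Corollary 2.4.** *Assume (2.1), and let $Y_0$ be a best rank-$r$ approximation of $A(0)$. The following statements hold for both schemes of section 2.2, all ranks $r$, all $h\le T$, and $t_n\le T$.*

(a) *If $\dot A(t)=G_1(t)A(t)=A(t)G_2(t)$ with $\|G_1(t)\|_2,\|G_2(t)\|_2\le g$, then*

$$\|Y_n-A(t_n)\|\le C\,\tau_r(A(t_n)),$$

*where $C$ depends only on $L$, $g$, and $T$.*

(b) *If $A(t)$ is Hermitian positive semidefinite, $-gA(t)\preceq\dot A(t)\preceq gA(t)$, and $\|A(t)\|\le a$, then*

$$\|Y_n-A(t_n)\|\le C\big(\tau_r(A(t_n))+h^2\big),$$

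*where $C$ depends only on $L$, $g$, $a$, and $T$.*

*Proof.* (a) We have $\|\dot AQ\|\le g\|AQ\|$ and $\|P\dot A\|\le g\|PA\|$. By (2.2), Theorem 2.1 applies with $\varepsilon=\beta=0$, $\mu=g$, and $\nu=\sqrt2\,g$. The error is therefore at most $e^{\lambda t_n}\tau_r(A(0))$, and $\lambda$ is bounded for $h\le T$.

Grönwall's inequality also gives $\|A(0)Q\|\le e^{gt}\|A(t)Q\|$. Minimizing over $V$ yields

$$\tau_r(A(0))\le e^{gt}\tau_r(A(t)). \tag{2.13}$$

(b) The assumption means that $\dot A=A^{1/2}ZA^{1/2}$ with $\|Z\|_2\le g$. For any orthogonal projection $P$, the Schatten 4-norm of $PA^{1/2}$ equals $\|PAP\|^{1/2}$. Hölder's inequality for Schatten norms therefore gives, for any orthogonal projections $P,Q$,

$$\|P\dot AQ\|\le g\,\|PAP\|^{1/2}\|QAQ\|^{1/2}.$$

This proves (2.3) with $\varepsilon=0$ and $\mu=g$. Replacing either projection by $I$ and using (2.2), we also get

$$\rho(\dot A)\le g\big(2a\rho(A)\big)^{1/2}\le\tfrac12g^2ah+\rho(A)/h.$$

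Thus (2.4) holds with $\beta=g^2ah/2$ and $\nu=1/h$, for which $\kappa\le e^{3+3LT}$. Finally, $A(0)\preceq e^{gt}A(t)$, so (2.13) follows from the min-max principle. ◻

#### 2.5.3. Local Lipschitz conditions.

Suppose that $F$ has Lipschitz constant $L$ only in the tube $\|Y-A(t)\|\le1$. Replace $F(t,Y)$ by $F(t,A(t)+\pi(Y-A(t)))$, where $\pi$ is the radial projection onto the unit ball. The modified function satisfies (2.1) and has the same exact solution.

In the proof above, every substep stays within distance $\kappa z_n+b\le\kappa(z_n+3b)$ of $A$. If $\kappa$ times the right-hand side of (2.5), evaluated at time $T$, is less than $1$, the modification is never active. Then (2.5) holds for the original equation.

#### 2.5.4. Necessity of the conditions.

The next result shows that (2.3) characterizes the one-step estimate behind bounds such as (1.2). It also shows that motion of $A$ out of the current row space, which (2.4) controls, can cause a splitting error.

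**Proposition 2.5.** (a) *Let $F$ be continuous with Lipschitz constant $L$, and let $c,\varepsilon\ge0$. Consider the property that, for every $s\in[0,T)$ and every $Y_0\ne A(s)$ of rank $r$, the Lie–Trotter step from $Y_0$ at time $s$ satisfies*

$$\|Y_1-A(s+h)\|\le(1+ch)\|Y_0-A(s)\|+h\varepsilon+o(h)\qquad(h\to0). \tag{2.14}$$

*Condition (2.3) implies this property with $c=\mu+L$. Conversely, the property implies (2.3) with $\mu=c+L$.*

(b) *Let $A$ be any $C^1$ curve, $m_1>r$, and $L>0$. Suppose that $A(t_1)V_0$ has rank $r$, and put*

$$Q=I-V_0V_0^*,\qquad\sigma=\|A(t_1)V_0\|_2,\qquad\alpha=L\int_{t_0}^{t_1}\|A(t)Q\|\,dt.$$

*There is an $F$ with Lipschitz constant $L$ and solution $A$ for which the Lie–Trotter step from $Y_0=A(t_0)V_0V_0^*$ satisfies*

$$\|Y_1-A(t_1)\|\ge\frac{\alpha\sigma}{\sqrt{\alpha^2+\sigma^2}}.$$

*Proof.* (a) Lemma 2.2 with $\beta=\max\|\dot A\|$ gives $\omega=O(h)$. The first assertion then follows from Lemma 2.3.

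For the converse, invertibility of $S_0$ implies $U_1U_1^*\to U_0U_0^*$ as $h\to0$. The identities (2.10) and (2.11) do not use (2.3). Together with (2.14) they give

$$e^2+2h\langle N_{U_0,V_0}A(s),\dot A(s)\rangle\le\big(e+h(c+L)e+h\varepsilon\big)^2+o(h).$$

Hence the inner product is at most $\varepsilon e+(c+L)e^2$. Let $S_0$ tend to $U_0^*A(s)V_0$ through invertible matrices with $Y_0\neq A(s)$, so that $e\to\rho(A(s))$. This proves (2.3) for $s<T$, and continuity gives $s=T$.

(b) Let $A(t_1)V_0=\sum_{j=1}^r\sigma_ju_jx_j^*$ be a singular value decomposition with $\sigma_1=\sigma$. Choose a unit vector $u$ orthogonal to all $u_j$, and set

$$F(t,Y)=\dot A(t)+L\,\|(Y-A(t))Q\|\;u\,x_1^*V_0^*.$$

The first substep gives $K(t_1)=A(t_1)V_0+\alpha ux_1^*$. The columns of $Y_1$ therefore lie in the span of $\sigma u_1+\alpha u,u_2,\dots,u_r$. The distance of $A(t_1)V_0x_1=\sigma u_1$ from this span is $\alpha\sigma/\sqrt{\alpha^2+\sigma^2}$. ◻

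If $Y_0=A(t_0)$ in part (b), then $\alpha=\frac12Lh^2\|\dot A(t_0)Q\|+o(h^2)$. This is the local error that the term $L\beta h^2$ in (2.12) accounts for.

## 3. Projector splitting for tensor trains.

We now let $A(t)\in\mathbb C^{m_1\times\cdots\times m_d}$ and approximate it by tensor trains with admissible ranks $r_1,\dots,r_{d-1}$.

### 3.1. The splitting scheme.

A system of *nested bases* consists of $r_i$ orthonormal vectors for the modes $1,\dots,i$ and $r_i$ orthonormal vectors for the modes $i+1,\dots,d$, for each $i<d$. Let $P_{\le i}$ and $P_{\ge i+1}$ be the induced orthogonal projections on the tensor space, and put $P_{\le0}=P_{\ge d+1}=I$. Nestedness means

$$\operatorname{ran}P_{\le i}\subset\operatorname{ran}P_{\le i-1},\qquad\operatorname{ran}P_{\ge i+1}\subset\operatorname{ran}P_{\ge i+2}.$$

The projections $P_{\le i}$ and $P_{\ge j}$ commute for $i<j$. Put

$$\Pi_i^+=P_{\le i-1}P_{\ge i+1},\qquad\Pi_i^-=P_{\le i}P_{\ge i+1}.$$

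A forward sweep of the integrator of [13] solves $\dot Z=\Pi F(t,Z)$ successively for the $q=2d-1$ projections

$$\Pi=\Pi_1^+,\ \Pi_1^-,\ \Pi_2^+,\ \dots,\ \Pi_{d-1}^-,\ \Pi_d^+.$$

The substeps with $\Pi_i^+$ run from $t_0$ to $t_1$, and those with $\Pi_i^-$ run from $t_1$ to $t_0$. The right bases are those of $Y_0$. The $i$th left basis comes from a QR factorization of the $i$th core after the substep with $\Pi_i^+$. Each substep stays in the range of its projection. The Strang scheme combines a forward sweep with its mirror image, each of length $h/2$.

### 3.2. Error bounds.

For $1\le i<d$, define $\rho_i(Z)=\|Z-\Pi_i^-Z\|$ and the orthogonal projections

$$N_i=(P_{\le i-1}-P_{\le i})(I-P_{\ge i+1}),\qquad N_i'=(I-P_{\le i})(P_{\ge i+2}-P_{\ge i+1}).$$

We assume that, for all nested bases, all $i<d$, and all $t\in[0,T]$,

$$\begin{aligned}\max\big(\langle N_iA,\dot A\rangle,\langle N_i'A,\dot A\rangle\big)&\le\varepsilon\rho_i(A)+\mu\rho_i(A)^2,\\ \rho_i(\dot A)&\le\beta+\nu\rho_i(A).\end{aligned} \tag{3.1}$$

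**Theorem 3.1.** *Assume (2.1) and (3.1), and put $\kappa=e^{q(L+\nu)h}$ and $\lambda=\kappa^q(L+(d-1)\mu)$. Then the Lie–Trotter and Strang schemes of section 3.1 satisfy*

$$\|Y_n-A(t_n)\|\le e^{\lambda t_n}\big(\delta+2(d-1)\kappa t_n\varepsilon+q(q+1)\kappa\beta h\big)\qquad\text{for }t_n\le T.$$

*Proof.* We check the ingredients of section 2.4 for a forward sweep.

At any time in a substep with projection $\Pi$, the current tensor lies in the range of some $\widetilde\Pi_i^-$, formed from suitable nested bases, with $\operatorname{ran}\widetilde\Pi_i^-\subset\operatorname{ran}\Pi$. This is immediate for $\Pi=\Pi_i^-$. For $\Pi=\Pi_i^+$ with $i<d$, left-orthogonalize the current $i$th core. For $\Pi=\Pi_d^+$, right-orthogonalize the last core. This replaces (2.8). The concatenated path now has length $qh$, so Lemma 2.2 holds with $b=q\kappa\beta h$.

For the bases used in the sweep, telescoping gives

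$$\sum_{i=1}^d\Pi_i^+-\sum_{i=1}^{d-1}\Pi_i^-=I-N,\qquad N=\sum_{i=1}^{d-1}N_i.$$

The ranges of the $N_i$ are mutually orthogonal, so $N$ is an orthogonal projection. Also $NY_0=0$, because $P_{\ge i+1}Y_0=Y_0$. Hence (2.11) holds, and (2.10) holds with $\|R\|\le hL(e+q\omega)$.

The $i$th backward substep lies in $\operatorname{ran}\Pi_i^-$, which gives $\rho_i(A(t))\le e+\omega$. Summing the first inequality of (3.1) over $i$, we obtain Lemma 2.3 with $(d-1)\varepsilon$, $(d-1)\mu$, and $q\omega$ in place of $\varepsilon$, $\mu$, and $3\omega$.

Since $1+q(\kappa-1)\le\kappa^q$ and $q\ge3$, the right-hand side of (2.12) becomes

$$(1+h\lambda)z+h\big(2(d-1)\kappa\varepsilon+q\lambda b\big).$$

Solving the recursion for $z_n+qb$ gives the stated bound. The mirrored sweep is treated in the same way with $N_i'$. ◻

In particular, suppose that each of the $d-1$ unfoldings of $A(t)$ satisfies the hypothesis of Corollary 2.4(a). Both $N_i$ and $N_i'$ project onto subspaces of $\operatorname{ran}(I-P_{\le i})(I-P_{\ge i+1})$. The proof of that corollary therefore gives (3.1) with $\varepsilon=\beta=0$, $\mu=g$, and $\nu=\sqrt2\,g$. The error is then at most $e^{\lambda t_n}\delta$ for every stepsize.

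## 4. Applications.

We verify the hypotheses of Corollary 2.4 for two families of autonomous equations. Both are posed for infinite matrices, so that $r$ can tend to infinity for a fixed problem. Throughout, $Y_0$ is a best rank-$r$ approximation of $A(0)$, and $Y_n$ is computed by either scheme.

### 4.1. Lindblad and Riccati equations.

On $\ell^2$, consider

$$\dot A=MA+AM^*+\sum_{k=1}^pJ_kAJ_k^*+\Gamma-A\Sigma A,\qquad A(0)=D. \tag{4.1}$$

The operators $M$, $J_k$, and $\Sigma\succeq0$ are bounded. The operators $\Gamma,D\succeq0$ are Hilbert–Schmidt, and $D$ is injective. This class includes Lindblad, Lyapunov, and Riccati equations; see [11] for their dynamical low-rank approximation. We assume that, for some $c$,

$$MDM^*+\sum_{k=1}^pJ_kDJ_k^*+\Gamma\preceq cD. \tag{4.2}$$

Douglas's lemma [4] states that $XX^*\preceq cZZ^*$ implies $X=ZW$ for some $W$ with $\|W\|_2\le\sqrt c$. Hence

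$$\widetilde M=D^{-1/2}MD^{1/2},\qquad\widetilde J_k=D^{-1/2}J_kD^{1/2},\qquad\widetilde\Gamma=D^{-1/2}\Gamma D^{-1/2}$$

define bounded operators, with norms at most $\sqrt c$, $\sqrt c$, and $c$.

**Theorem 4.1.** *Assume (4.2), and let $T>0$.*

(a) *For $t_n\le T$,*

$$\|Y_n-A(t_n)\|\le C\big(\tau_r(A(t_n))+h^2\big),$$

*where $C$ depends only on $c,p,T,\|D\|$, and the operator norms of $M,J_k,\Sigma$. This holds for all $r$ and $h\le T$ if $\Sigma=0$, and for sufficiently small $\tau_r(D)+h^2$ otherwise.*

(b) *Suppose in addition that $\widehat M=D^{-1}MD$, $\widehat J_k=D^{-1}J_kD$, and $\widehat\Gamma=D^{-1}\Gamma$ are everywhere defined and bounded, and that*

$$\widetilde M-M,\quad\widehat M-M,\quad\widetilde J_k-J_k,\quad\widehat J_k-J_k,\quad\widehat\Gamma-\widetilde\Gamma$$

*are compact. Then, with $C$ independent of $r$ and $h$,*

$$\|Y_n-A(t_n)\|\le C\,\tau_r(A(t_n))\qquad\text{for all }h\le T\text{ and }t_n\le T.$$

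*This holds for all $r$ if $\Sigma=0$, and for all sufficiently large $r$ otherwise.*

*Proof.* (a) Put $\Psi(X)=\sum_k\widetilde J_kX\widetilde J_k^*$ and $\widetilde\Sigma=D^{1/2}\Sigma D^{1/2}$. In the space of bounded self-adjoint operators, solve

$$\dot X=\widetilde MX+X\widetilde M^*+\Psi(X)+\widetilde\Gamma-X\widetilde\Sigma X,\qquad X(0)=I.$$

As long as $X$ exists, uniqueness gives $A=D^{1/2}XD^{1/2}$. Let $\mathcal U(t,s)$ be the evolution operator generated by $\widetilde M-\frac12X(t)\widetilde\Sigma$. Then

$$X(t)=\mathcal U(t,0)\mathcal U(t,0)^*+\int_0^t\mathcal U(t,s)\big(\Psi(X(s))+\widetilde\Gamma\big)\mathcal U(t,s)^*\,ds.$$

With $\mathcal U$ fixed, this is a linear Volterra equation whose Neumann series has positive semidefinite terms. Hence

$$X(t)\succeq\mathcal U(t,0)\mathcal U(t,0)^*. \tag{4.3}$$

For an upper bound, use variation of constants with $e^{t\widetilde M}$ and discard the term $-X\widetilde\Sigma X\preceq0$. This gives

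$$\|X(t)\|_2\le e^{2\sqrt c\,t}+\int_0^te^{2\sqrt c\,(t-s)}\big(pc\|X(s)\|_2+c\big)\,ds.$$

By Grönwall's inequality, $X$ exists and is bounded on $[0,T]$. So are $\dot X$ and $\mathcal U(t,0)^{-1}$, and then $X^{-1}$ by (4.3). All these bounds depend only on the stated quantities.

With $g=\max_t\|\dot X\|_2\|X^{-1}\|_2$ we have $-gX\preceq\dot X\preceq gX$, and hence $-gA\preceq\dot A\preceq gA$. Also $\|A\|\le\|X\|_2\|D\|$. If $\Sigma=0$, Corollary 2.4(b) applies directly. Otherwise it applies with the localization of section 2.5.3.

(b) Let $W$ be the bounded solution of the linear equation

$$\dot W=\widehat MW+WM^*+\sum_k\widehat J_kWJ_k^*+\widehat\Gamma-W\Sigma A(t),\qquad W(0)=I.$$

Then $DW$ and $A$ solve the same linear initial value problem, so $A=DW$.

The operators $A(t)$ and $\widetilde\Sigma$ are compact. Modulo compact operators, $W$ and $X$ therefore solve the same linear initial value problem. Thus $W(t)-X(t)$ is compact, and $W(t)$ is Fredholm of index zero. It is injective, because $A=D^{1/2}XD^{1/2}$ is injective. Hence $W(t)$ is invertible.

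By continuity, $G_2=W^{-1}\dot W$ is bounded on $[0,T]$. We have $\dot A=AG_2$, and taking adjoints gives $\dot A=G_2^*A$. Corollary 2.4(a) applies, again with section 2.5.3 if $\Sigma\ne0$. ◻

For example, let $D=\operatorname{diag}(d_j)$ with positive square-summable entries, and let $M$, $J_k$, and $\widetilde\Gamma$ be bounded and banded. Part (a) applies when $d_{j+1}/d_j$ is bounded above and away from zero, as for geometric decay. Part (b) applies when $d_{j+1}/d_j\to1$, since the five differences are then banded with entries tending to zero. This includes $d_j=j^{-s}$ with $s>1/2$, and $d_j=e^{-\sqrt j}$. No coefficient has to be small.

For arbitrary coefficients as in (4.1), the initial values satisfying (4.2) are dense among the positive semidefinite Hilbert–Schmidt operators. Given such an $A_0$, let $\mathcal J(Z)=MZM^*+\sum_kJ_kZJ_k^*$, choose an injective Hilbert–Schmidt operator $D_*\succeq0$, and put

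$$D=\sum_{l\ge0}\zeta^l\mathcal J^l(A_0+\zeta\Gamma+\zeta D_*)$$

for small $\zeta>0$. Then $\|D-A_0\|=O(\zeta)$, and (4.2) holds with $c=1/\zeta$. The resulting error constant is not uniform as $\zeta\to0$.

### 4.2. A nonlinear Schrödinger equation on a lattice.

We take the test equation of [7, section 4.1] on the infinite lattice $\mathbb Z^2$:

$$i\dot A=-\tfrac12(HA+AH)-\gamma\,|A|^2\bullet A. \tag{4.4}$$

Here $H=\operatorname{tridiag}(1,0,1)$, the modulus and the product $\bullet$ are entrywise, and $\gamma\in\mathbb R$ is arbitrary.

Fix $s>1/2$ and put $\Lambda=\operatorname{diag}((1+|j|)^s)$. Let $\mathcal X$ be the Banach space of matrices with

$$\|Z\|_{\mathcal X}=\|\Lambda Z\|_2+\|Z\Lambda\|_2<\infty.$$

It embeds in the Hilbert–Schmidt space because $\|\Lambda^{-1}\|<\infty$. Let $\mathcal O\subset\mathcal X$ be the open set on which both $\Lambda Z$ and $Z\Lambda$ are Fredholm of index zero. It contains $Z+\zeta\Lambda^{-1}$ for all finitely supported $Z$ and all $\zeta\ne0$, so it is dense in the Hilbert–Schmidt space.

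**Theorem 4.2.** *For every $\gamma\in\mathbb R$ and $T>0$ there is an open dense subset $\mathcal O_T$ of $\mathcal O$ with the following property. For each $A(0)\in\mathcal O_T$ there is a constant $C$ such that*

$$\|Y_n-A(t_n)\|\le C\,\tau_r(A(t_n))\qquad\text{for all }r,\ \text{all }h\le T,\ \text{and }t_n\le T.$$

*In particular, such initial values are dense in the Hilbert–Schmidt space.*

*Proof.* We first study the exact flow. Entries of a matrix are bounded by its operator norm, so

$$\|\Lambda(Z_1\bullet\overline{Z_2}\bullet Z_3)\|\le\|Z_1\|\,\|Z_2\|\,\|\Lambda Z_3\|_2, \tag{4.5}$$

and likewise with $\Lambda$ on the right. The matrices $\Lambda^{\pm1}H\Lambda^{\mp1}$ are bounded. Hence the vector field $F$ of (4.4) is smooth on $\mathcal X$, regarded as a real space, and

$$\|F(Z)\|_{\mathcal X}\le C(1+\|Z\|^2)\|Z\|_{\mathcal X}.$$

Since $\langle Z,F(Z)\rangle=0$, the Frobenius norm is conserved. There is therefore a global smooth flow $\Phi_t$ on $\mathcal X$. By (4.5) and variation of constants, $\Lambda A(t)$ differs from

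$$e^{it\Lambda H\Lambda^{-1}/2}\,\Lambda A(0)\,e^{itH/2}$$

by a compact operator. The analogous statement holds for $A(t)\Lambda$, so $\mathcal O$ is invariant.

Let $\mathcal O_T$ consist of those $A(0)\in\mathcal O$ for which $\Lambda A(t)$ is invertible for all $t\in[0,T]$. This set is open. For such a solution, $A=\Lambda^{-1}(\Lambda A)$ has dense range. So does $A\Lambda$, which is Fredholm of index zero and hence invertible. Thus

$$\dot A=(\dot A\Lambda)(A\Lambda)^{-1}A=A(\Lambda A)^{-1}(\Lambda\dot A),$$

and the hypothesis of Corollary 2.4(a) holds by continuity in $t$.

Each substep also conserves the Frobenius norm, since $\langle Z_j,\Pi_jF(Z_j)\rangle=\langle Z_j,F(Z_j)\rangle=0$. All exact and computed values therefore lie in the ball of radius $\|A(0)\|$. Composing $F$ with the radial projection onto this ball makes it globally Lipschitz and changes none of these values. Corollary 2.4(a) now gives the error bound.

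It remains to prove density, for which we use a standard transversality argument. Fix $A(0)\in\mathcal O$ and $t_*\in[0,T]$. We claim that there is a compact neighborhood $I$ of $t_*$ such that invertibility throughout $I$ holds on a dense subset of a neighborhood of $A(0)$. This subset is automatically open. Finitely many such intervals cover $[0,T]$, so the claim implies that $A(0)$ lies in the closure of $\mathcal O_T$.

Let $k$ be the dimension of the kernel, and hence of the cokernel, of $W_*=\Lambda A(t_*)$. The claim is immediate for $k=0$, so let $k\ge1$. Decompose operators into blocks according to the kernel and cokernel of $W_*$ and their orthogonal complements. An operator $W$ near $W_*$ is invertible exactly when its Schur complement

$$\mathsf S(W)=W_{11}-W_{12}W_{22}^{-1}W_{21}\in\mathbb C^{k\times k}$$

is invertible. The derivative of $\mathsf S$ at $W_*$ extracts the $(1,1)$ block. The $(1,1)$ blocks of finitely supported matrices form a dense subspace of $\mathbb C^{k\times k}$, hence all of it. We can therefore choose a subspace $\mathcal Z\subset\mathcal X$ of real dimension $2k^2$ on which $Z\mapsto(\Lambda Z)_{11}$ is an isomorphism onto $\mathbb C^{k\times k}$.

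By the inverse function theorem,

$$(t,A',Z)\longmapsto\big(t,\ A',\ \mathsf S(\Lambda\Phi_{t-t_*}(A'+Z))\big)$$

is a diffeomorphism near $(t_*,A(t_*),0)\in\mathbb R\times\mathcal X\times\mathcal Z$. The singular complex $k\times k$ matrices have Hausdorff dimension $2k^2-2$. For fixed $A'$, the nearby pairs $(t,Z)$ at which invertibility fails thus form a set of dimension at most $2k^2-1$. Its projection onto $\mathcal Z$ has measure zero.

So every $A'$ near $A(t_*)$ has arbitrarily small perturbations for which invertibility holds on a fixed compact neighborhood $I$ of $t_*$. Pulling back by the homeomorphism $\Phi_{t_*}$ proves the claim. ◻

## REFERENCES

[1] M. Bachmayr, *Low-rank tensor methods for partial differential equations*, Acta Numer., 32 (2023), pp. 1–121.

[2] G. Ceruti, L. Einkemmer, J. Kusch, and C. Lubich, *A robust second-order low-rank BUG integrator based on the midpoint rule*, BIT, 64 (2024).

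[3] M. Dolbeault, P. Sachsenmaier, and F. Zoccolan, *Accurate rank-controlled step-truncation methods for matrix differential equations*, preprint, arXiv:2611.29710, 2026.

[4] R. G. Douglas, *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc., 17 (1966), pp. 413–415.

[5] F. Feppon and P. F. J. Lermusiaux, *A geometric approach to dynamical model order reduction*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 510–538.

[6] C. D. Hauck, J. Kusch, and S. Schotthöfer, *High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation*, preprint, arXiv:2608.27749, 2026.

[7] E. Kieri, C. Lubich, and H. Walach, *Discretized dynamical low-rank approximation in the presence of small singular values*, SIAM J. Numer. Anal., 54 (2016), pp. 1020–1038.

[8] E. Kieri and B. Vandereycken, *Projection methods for dynamical low-rank approximation of high-dimensional problems*, Comput. Methods Appl. Math., 19 (2019), pp. 73–92.

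[9] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 434–454.

[10] H. Y. Lam, G. Ceruti, and D. Kressner, *Randomized low-rank Runge–Kutta methods*, SIAM J. Matrix Anal. Appl., 46 (2025).

[11] C. Le Bris and P. Rouchon, *Low rank approximation for the numerical simulation of high dimensional Lindblad and Riccati equations*, preprint, arXiv:1207.4580, 2012.

[12] C. Lubich and I. V. Oseledets, *A projector-splitting integrator for dynamical low-rank approximation*, BIT, 54 (2014), pp. 171–188.

[13] C. Lubich, I. V. Oseledets, and B. Vandereycken, *Time integration of tensor trains*, SIAM J. Numer. Anal., 53 (2015), pp. 917–941.

[14] S. Paeckel, T. Köhler, A. Swoboda, S. R. Manmana, U. Schollwöck, and C. Hubig, *Time-evolution methods for matrix-product states*, Ann. Physics, 411 (2019), 167998.

[15] S. Zhang, *A counterexample to robust second-order convergence of the Strang projector-splitting integrator*, preprint, arXiv:2608.12893, 2026.

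[16] S. Zhang and J. Hu, *Robust high-order projector-splitting integrators*, preprint, arXiv:2608.17157, 2026.
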